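\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Wt}{W_{\mathrm{tan}}}
\newcommand{\bcon}{\beta_{\mathrm{con}}}
\newcommand{\bpic}{\beta_{\mathrm{Pic}}}
\newcommand{\bode}{\beta_{\mathrm{ODE}}}
\newcommand{\buni}{\beta_{\mathrm{uniq}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exact Contraction Thresholds for Logit Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax feedback map $x\mapsto\sigma(\beta(Wx+b))$ describes noisy best response in games, population choice and mean-field inference. Wang (2026) proved that it is a contraction for every bias $b$ when $\beta\|\Pi W\Pi\|_2<2$. The constant is optimal in the worst case, but for a given matrix the condition can stop far short of any instability.

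We find the exact threshold for every $W$. It is
\[
\beta\,\mu(W)=4,
\]
where $\mu(W)$ is the maximum geometric cycle mean of the cross-differences $|W_{ik}-W_{il}-W_{jk}+W_{jl}|$, a quantity computable in polynomial time. Below the threshold the map contracts in an explicit transport norm, and no norm gives a better factor uniformly in $b$. At the threshold, iterates converge at rate $k^{-1/2}$. Above it, a periodic bias creates two attracting orbits, so no metric can certify contraction for all biases. We also determine exactly when the fixed point is unique for all biases. For an $n\times n$ Gaussian matrix our condition reaches $\beta\sim(\log n)^{-1/2}$, which is asymptotically where uniqueness fails. Every weighted Euclidean certificate stops at order $n^{-1/2}$, and total variation loses a factor $\sqrt2$.
\end{abstract}

\section{Introduction}

\subsection{Softmax feedback and the stability question}

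A population that responds noisily to payoffs generated by its own behavior is at equilibrium when
\begin{equation}\label{eq:map}
x=F_b(x):=\sigma\bigl(\beta(Wx+b)\bigr),\qquad x\in\Delta.
\end{equation}
Here $\Delta$ is the probability simplex in $\R^n$, $\sigma$ is softmax, $W$ is the interaction matrix, $b$ is an external bias, and $\beta>0$ is an inverse temperature. Solutions are logit equilibria \cite{MP}. For small $\beta$ there is only one, and repeated response finds it from any starting point. For large $\beta$ the outcome can depend on history.

A stability certificate is a condition on $\beta W$ that excludes this dependence whatever the bias. Our starting point is the main theorem of Wang \cite{Wang}. Let $\Wt$ be the compression of $W$ to the zero-sum vectors. If $\beta\|\Wt\|_2<2$, then $F_b$ is a Euclidean contraction with factor $\beta\|\Wt\|_2/2$. Its fixed point is then unique and attracts both Picard iteration and the flow $\dot x=F_b(x)-x$.

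\subsection{From a sharp constant to an exact threshold}

A two-action example in \cite{Wang} shows that the constant $2$ cannot be raised for all matrices at once. We ask what happens for each matrix separately.

\medskip\noindent\textbf{Question 1: The best certificate.}
Given $W$, up to which $\beta$ is there a metric in which all the maps $F_b$ contract, and can this value be computed efficiently?

\medskip\noindent\textbf{Question 2: The actual transition.}
Does the system change its behavior at that value, and how far away is the point at which a constant bias can destroy stability?

\subsection{Existing certificates and a four-action gap}

The usual alternative to the Euclidean norm is total variation, in the tradition of Dobrushin \cite{Dob}. Its sharpest form for \eqref{eq:map} is
\[
\beta\,\delta(W)<4,\qquad \delta(W)=\max_{i,j,k,l}|W_{ik}-W_{il}-W_{jk}+W_{jl}|.
\]
This condition already contains the Euclidean one, and no other $\ell_p$ norm improves it (Lemma~\ref{lem:anynorm}). Still, consider
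\begin{equation}\label{eq:example}
W=uv^\top,\qquad u=(1,-1,0,0)^\top,\quad v=(0,0,1,-1)^\top .
\end{equation}
Here $\|\Wt\|_2=2$ and $\delta(W)=4$, so both certificates end at $\beta=1$. We will see that the system is globally stable for every bias precisely when $\beta\le4$. Moving mass from action $4$ to action $3$ causes a large transfer between actions $1$ and $2$, but that second transfer has no effect on payoffs. Both certificates treat the large response as if it could be repeated.

\subsection{Our answer: cycle-calibrated stability}

An amplification can be repeated only if it lies on a cycle. Consider the directed graph whose nodes are the transfers $e_i-e_j$, and give the arc from $f$ to $g$ the weight $|g^\top Wf|$. Let $\mu(W)$ be the largest geometric mean of the weights around a cycle. We prove
\[
\min_{\text{norms }N}\ \sup_{b}\ \Lip_N(F_b)=\frac{\beta\mu(W)}4
\ \le\ \frac{\beta\delta(W)}4\ \le\ \frac{\beta\|\Wt\|_2}2 .
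\]
The minimum is attained by a transport norm that is within a factor $2+\sqrt5$ of the $\ell_1$ norm, in every dimension.

\subsection{Contributions and organization}

\paragraph{Exact contraction threshold.}
For arbitrary $W$, the iteration forgets its initial state under every sequence of biases if and only if $\beta\mu(W)\le4$. We obtain the optimal rate and prefactor below the threshold and the optimal exponent at it (Theorem~\ref{thm:main}).

\paragraph{Thresholds for constant biases.}
We characterize uniqueness for all biases, with no symmetry assumption (Theorem~\ref{thm:unique}). The threshold for global stability of Picard iteration under constant biases is NP-hard to compute, but it always lies between $4/\mu(W)$ and $5.17\cdot4/\mu(W)$ (Theorem~\ref{thm:picard}).

\paragraph{Product-simplex extension.}
The cycle formula is also exact for all two-player matrix games. For general block systems the optimal factor reduces to a finite family of matrices (Theorem~\ref{thm:product}).

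\paragraph{Typical matrices.}
For Gaussian interactions, the cycle condition asymptotically reaches the loss of uniqueness, while the earlier certificates do not (Proposition~\ref{prop:gauss}).

\medskip
Sections~\ref{sec:settings} and~\ref{sec:results} give the definitions and results. Section~\ref{sec:why} explains the method and the Gaussian application, and Section~\ref{sec:related} reviews earlier work. All proofs are in the appendices.

\section{Settings}\label{sec:settings}

\subsection{Single-simplex systems and their thresholds}

Let $n\ge2$, let $\T=\{v\in\R^n:\one^\top v=0\}$, and let $\Pi$ be the orthogonal projection onto $\T$. Put $\Wt=\Pi W\Pi|_\T$. If $\Wt=0$ then $F_b$ is constant, so the single-simplex theorems assume $\Wt\ne0$. We write $\Delta^\circ$ for the relative interior of $\Delta$ and $\rho$ for the spectral radius. For a norm $N$ on $\T$, $\Lip_N$ is the Lipschitz constant on $\Delta$ and $\|\cdot\|_N$ is the operator norm on $\T$.

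We allow the bias to depend on time, and consider
\begin{equation}\label{eq:dyn}
x^k=F_{b_k}(x^{k-1})\qquad\text{and}\qquad \dot x(t)=F_{b(t)}(x(t))-x(t),
\end{equation}
with $(b_k)$ arbitrary and $b(\cdot)$ continuous.

Three thresholds describe constant biases. Let $\buni$ be the supremum of those $\bar\beta$ for which $F_b$ has a unique fixed point for all $b$ and all $\beta<\bar\beta$. Define $\bpic$ and $\bode$ in the same way, requiring also that the fixed point be globally asymptotically stable (Lyapunov stable and globally attracting) for the iteration and for the flow, respectively.

\subsection{Transfers, walks, and the cycle mean}

The set of \emph{transfers} is $E=\{e_i-e_j:i<j\}$. The transfer $e_i-e_j$ has \emph{endpoints} $i,j$ and \emph{midpoint} $(e_i+e_j)/2$. A \emph{walk} of length $k$ is any sequence $g_0,\dots,g_k$ in $E$. Its \emph{weight} is $\prod_{t=1}^k|g_t^\top Wg_{t-1}|$, which is $1$ if $k=0$. It is \emph{closed} if $g_k=g_0$. Define
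\begin{equation}\label{eq:mu}
\mu(W)=\max_{k\ge1}\ \max_{\substack{g_0,\dots,g_k\in E\\ g_k=g_0}}
\Bigl(\prod_{t=1}^k|g_t^\top Wg_{t-1}|\Bigr)^{1/k},
\qquad \bcon=\frac4{\mu(W)} .
\end{equation}
A closed walk splits into simple cycles, so the maximum is attained with $k\le|E|$. Karp's algorithm \cite{Karp}, applied to the logarithms of the weights, finds it in $O(n^6)$ operations. For rational data the test $\beta\mu(W)\le4$ can be done exactly in polynomial time: the first $|E|$ max-times powers of the matrix $(\beta|g^\top Wf|/4)_{g,f}$ must have no diagonal entry above $1$.

Cycles of length one give the quantities
\[
\ell_+(W)=\max_{g\in E}g^\top Wg,\qquad \ell(W)=\max_{g\in E}|g^\top Wg| .
\]
Since $\delta(W)=\max_{f,g\in E}|g^\top Wf|$ and $\|g\|_2^2=2$, we have
\[
\ell_+\le\ell\le\mu\le\delta\le2\|\Wt\|_2 .
\]
We drop the argument $W$ when it is clear. Throughout, $\Gamma=2+\sqrt5$.

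\subsection{Two lemmas on the softmax covariance}

The Jacobian of softmax at $z$ is $\Sigma(p)=\Diag(p)-pp^\top$, where $p=\sigma(z)$. At the midpoint of a transfer $g$, $\Sigma(p)=gg^\top/4$. The first lemma says that these matrices control all the others. It is a finite, vector-valued form of a covariance representation that goes back to Karamata; see Jankovi\'c and Merkle \cite{JM}.

\begin{lemma}[Two-point reduction]\label{lem:two}
For $p\in\Delta$ and $z\in\R^n$ there are $\theta_g\ge0$ with $\sum_{g\in E}\theta_g\le1$ such that
\[
\Sigma(p)z=\frac14\sum_{g\in E}\theta_g\,gg^\top z .
\]
\end{lemma}

The second is an exact mean value formula with a strict gain.

\begin{lemma}[Secant identity]\label{lem:secant}
If $x=\sigma(z)$ and $y=\sigma(z')$, there are $p\in\Delta^\circ$ and $s$ such that
\[
x-y=s\,\Sigma(p)(z-z'),\qquad 0<s\le1-\tfrac1{12}\|x-y\|_1^2 .
\]
\end{lemma}

\section{Main results}\label{sec:results}

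\subsection{Arbitrary interactions: the exact contraction threshold}

\begin{theorem}[Optimal contraction and dynamics]\label{thm:main}
Let $q=\beta\mu(W)/4$. There is a norm $\|\cdot\|_W$ on $\T$, depending only on $W$, with $\|v\|_1\le\|v\|_W\le\Gamma\|v\|_1$ and
\[
\|F_b(x)-F_b(y)\|_W\le q\,\|x-y\|_W\qquad\text{for all }b\in\R^n,\ x,y\in\Delta .
\]
Every norm $N$ on $\T$ has $\sup_b\Lip_N(F_b)\ge q$. Moreover, the following hold, where $x$ and $y$ denote any two trajectories of \eqref{eq:dyn} in $\Delta$ driven by the same biases.
\begin{enumerate}[label=(\alph*)]
\item If $q<1$, then
\[
\|x^k-y^k\|_1\le\Gamma q^k\|x^0-y^0\|_1,\qquad
\|x(t)-y(t)\|_1\le\Gamma e^{-(1-q)t}\|x(0)-y(0)\|_1 .
\]
\item If $q=1$, then for $k\ge1$ and $t>0$,
\[
\|x^k-y^k\|_1\le\frac{15}{\sqrt k},\qquad \|x(t)-y(t)\|_1\le\frac{21}{\sqrt t}.
\]
\item If $q>1$, there are biases $b_1,\dots,b_K$, with $K\le n(n-1)$, such that $F_{b_K}\circ\dots\circ F_{b_1}$ has two distinct, locally exponentially attracting fixed points. Hence there is no metric on $\Delta$ in which every $F_b$ strictly decreases the distance between distinct points.
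\end{enumerate}
In particular, if $\beta\mu(W)\le4$, each $F_b$ has a unique fixed point $x^\star$, and it is globally asymptotically stable for Picard iteration and for the flow. If $q<1$, the Picard iterates also satisfy $\|x^k-x^\star\|_1\le\Gamma\|x^{k+1}-x^k\|_1/(1-q)$.
\end{theorem}

The hypothesis of \cite{Wang} implies $q<1$, and $q$ never exceeds the factor obtained there. In the discrete-time bounds, neither $\Gamma$ nor the exponent $1/2$ can be improved (Appendix~\ref{app:sharp}).

\subsection{Constant biases: uniqueness and Picard stability}

Part (c) uses a bias that changes in time. For constant biases, put
\[
\lambda_+(W)=\sup\{\lambda\in[0,\infty):\lambda\text{ is an eigenvalue of }\Sigma(p)W\text{ for some }p\in\Delta^\circ\}.
\]
The set contains $0$ because $\Sigma(p)$ is singular. We use the convention $1/0=\infty$.

\begin{theorem}[Exact uniqueness threshold]\label{thm:unique}
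The map $F_b$ has a unique fixed point for every $b$ if and only if $\beta\lambda_+(W)\le1$. Thus $\buni=1/\lambda_+(W)$. If $W=W^\top$, then
\[
\lambda_+(W)=\max\{v^\top Wv:v\in\T,\ \|v\|_1\le1\}.
\]
\end{theorem}

Because $\|v\|_2^2\le\|v\|_1^2/2$ on $\T$, this also contains the symmetric uniqueness condition $\beta\lambda_{\max}(\Wt)<2$ of \cite{Wang}.

\begin{theorem}[Location of the Picard threshold]\label{thm:picard}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $W$, $\ \bcon\le\bpic\le(2+\sqrt{10})\,\bcon$.
\item If $\mu=\ell$, then $\bpic=\bcon$. This is the case if $\Wt$ has rank one or is symmetric and semidefinite.
\item If $\ell_+>0$, then $\bcon,\bpic,\bode,\buni$ all lie in $[4/\mu,\,4/\ell_+]$. They coincide if $\Wt$ is symmetric positive semidefinite, or if $W$ is supermodular, meaning $g^\top Wf\ge0$ for all $f,g\in E$.
\item If $W=W^\top$, then $\bpic=1/\max\{\lambda_+(W),\lambda_+(-W)\}$. Computing $\bpic$ or $\buni$ is NP-hard, even for symmetric matrices with entries in $\{0,\pm1\}$.
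\end{enumerate}
\end{theorem}

The matrix \eqref{eq:example} has rank one and $\ell_+=\ell=1$. Hence $\mu=1$, and all four of its thresholds equal $4$.

\subsection{Product-simplex systems: exactness for two players}

Now let $x=(x^1,\dots,x^m)$ lie in a product of simplices, and let
\[
F_b^a(x)=\sigma\Bigl(\beta_a\Bigl(b^a+\sum_cW^{ac}x^c\Bigr)\Bigr),\qquad a=1,\dots,m .
\]
Write $M$ for the block matrix $(\beta_aW^{ac})$. Block $a$ has tangent space $\T_a$, projection $\Pi_a$ and transfers $E_a$. Put $\T=\bigoplus_a\T_a$ and $E=\bigcup_aE_a$, and define $\mu(M)$ by \eqref{eq:mu}. Let
\[
D=\max_c\#\{a:\Pi_aW^{ac}\Pi_c\ne0\}
\]
be the largest number of blocks that one block influences.

\begin{theorem}[Product-simplex optimal contraction]\label{thm:product}
The optimal factor $q_{\rm opt}=\inf_N\sup_b\Lip_N(F_b)$ is the joint spectral radius of the finite family
\[
\mathcal A=\Bigl\{\tfrac14\textstyle\sum_ag_ag_a^\top M\big|_\T:\ g_a\in E_a\cup\{0\}\Bigr\},
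\]
and $\mu(M)/4\le q_{\rm opt}\le D\mu(M)/4$. If $\mu(M)>4$, some periodic bias produces two attracting periodic orbits. In particular, every two-player matrix game ($m=2$, $W^{11}=0$, $W^{22}=0$) has $q_{\rm opt}=\mu(M)/4$.
\end{theorem}

\begin{table}[t]
\centering
\caption{\textbf{Ranges of $\beta$ valid for all biases.} The last column gives the asymptotic right endpoint for an $n\times n$ standard Gaussian matrix.}
\medskip
\begin{tabular}{llll}
\toprule
Criterion & Condition & Example \eqref{eq:example} & Gaussian $W$\\
\midrule
Euclidean \cite{Wang} & $\beta\|\Wt\|_2<2$ & $\beta<1$ & $n^{-1/2}$\\
Total variation & $\beta\delta(W)<4$ & $\beta<1$ & $(2\log n)^{-1/2}$\\
Cycle mean (Theorem~\ref{thm:main}) & $\beta\mu(W)\le4$ & $\beta\le4$ & $(\log n)^{-1/2}$\\
Exact uniqueness (Theorem~\ref{thm:unique}) & $\beta\lambda_+(W)\le1$ & $\beta\le4$ & $(\log n)^{-1/2}$\\
\bottomrule
\end{tabular}
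\end{table}

\section{Why the threshold is a cycle mean: technical overview}\label{sec:why}

By Lemma~\ref{lem:secant}, each step multiplies the difference of two trajectories by a matrix $s\beta\Sigma(p)W$ with $s\le1$. The bias can place $p$ anywhere in $\Delta^\circ$. The optimal factor is therefore the joint spectral radius of a continuum of matrices, most of them of high rank.

The identity $\Sigma(p)=\sum_{i<j}p_ip_j(e_i-e_j)(e_i-e_j)^\top$ expresses these through rank-one matrices, but its coefficients can sum to nearly $1/2$. Lemma~\ref{lem:two} lowers the sum to $1/4$ by letting the coefficients depend on the vector being multiplied. That is enough to bound any operator norm, and it loses nothing. Only the matrices $\frac\beta4gg^\top W$ remain. Their products are weights of walks, so they grow at the rate of the best cycle.

The optimal norm assigns to each transfer a cost equal to the largest future amplification it can cause, discounted by $\mu$ per step. In a general weighted graph such costs can be arbitrarily unequal. Here the linear relations among transfers force $\delta\le\Gamma\mu$. Applying this inequality to matrix products shows that all costs lie in $[1,\Gamma]$.

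For the converse, we choose biases that concentrate the population on the successive pairs of actions in an optimal cycle. One period then acts, in the limit, as a composition of hyperbolic tangents with slope $q^K$ at the origin. This scalar map is bistable when $q>1$.

\subsection{Application: the transition for Gaussian interactions}

Gaussian matrices serve as numerical test cases in \cite{Wang}. For them the cycle condition finds the constant-bias transition to leading order.

\begin{proposition}[Gaussian interactions]\label{prop:gauss}
Let $W$ have independent $N(0,1)$ entries, and let $n\to\infty$.
\begin{enumerate}[label=(\alph*)]
\item Each of $\bcon,\bpic,\bode,\buni$ equals $(1+o(1))(\log n)^{-1/2}$ in probability.
\item The total variation threshold $4/\delta(W)$ equals $(1+o(1))(2\log n)^{-1/2}$ in probability.
\item With probability tending to one, $\sup_b\Lip_N(F_b)>1$ for every $\beta\ge17/\sqrt n$ and every inner-product norm $N$ on $\T$, even one chosen with knowledge of $W$.
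\end{enumerate}
\end{proposition}

Since $\|\Wt\|_2\sim2\sqrt n$, the certified range is longer than that of \cite{Wang} by a factor asymptotic to $\sqrt{n/\log n}$. No condition that guarantees uniqueness for all biases can gain a further constant factor.

\section{Related work}\label{sec:related}

\subsection{Softmax sensitivity and contraction certificates}

The closest work is \cite{Wang}, from which we take the model and the tangent-space formulation. Our Theorem~\ref{thm:main}(c) transports its two-action pitchfork around a cycle. Nair \cite{Nair} proves that softmax is $1/2$-Lipschitz in every $\ell_p$ norm and deduces contraction conditions for regularized zero-sum games. Conditions based on total variation or on cross-ratios of interactions are classical \cite{Dob,MK}. Recent sufficient conditions for multi-agent logit maps appear in Xie et al.\ \cite{Xie} and Vojnovi\'c \cite{Voj}. Gokhale et al.\ \cite{Gok} optimize over weighted Euclidean norms for networks with coordinatewise activations. These works fix a norm or a class of norms, whereas Theorem~\ref{thm:main} optimizes over all of them and has a converse for each matrix. Forgetting the initial state under all inputs is known in reservoir computing as the echo state property \cite{Jaeger}.

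\subsection{Covariance representations and joint spectral radii}

Several of our tools are known. The reduction of a covariance to two-point laws is due to Karamata and to Jankovi\'c and Merkle \cite{JM}. Rota and Strang \cite{RS} characterized the joint spectral radius by norms. For finitely many rank-one matrices, Ahmadi and Parrilo \cite{AP} and Liu and Xiao \cite{LX} showed that it is a maximum cycle mean. Our costs form a max-times subeigenvector \cite{But}, and checking contraction on the edges of a path metric is the idea behind path coupling \cite{BD}. What we add is the exact reduction of the nonlinear logit problem to this setting, the dimension-free bound on the optimal norm, and the behavior at and above the threshold.

\subsection{Logit equilibrium and logit dynamics}

Monotonicity gives another family of sufficient conditions, for uniqueness \cite{Melo} and for continuous-time convergence \cite{HS,GP}. These can hold at every temperature, for instance when $W$ is skew-symmetric. They do not imply stability of Picard iteration, which by Theorem~\ref{thm:picard} fails at a finite $\beta$ whenever $\Wt\ne0$. Theorem~\ref{thm:unique} is in the spirit of the Jacobian criteria for injectivity of reaction networks \cite{CF}. The proof of Theorem~\ref{thm:picard}(d) uses the two-step energy of Marcus and Westervelt \cite{MW} and the Motzkin--Straus theorem \cite{MS}.

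\section{Conclusion}

The number $\beta\mu(W)/4$ is the best contraction factor that an affine logit system admits uniformly in its bias. When it exceeds one, a periodic bias makes the system bistable. Under constant biases it locates the loss of Picard stability within an absolute constant for every matrix, and to leading order for Gaussian matrices.

\appendix

\paragraph{Appendix roadmap.}
Appendices~\ref{app:softmax} and~\ref{app:norm} develop the softmax geometry and the optimal norm. Appendix~\ref{app:main} proves the main theorem. Appendices~\ref{app:constant}--\ref{app:gauss} treat constant biases, product simplices and Gaussian matrices. Appendix~\ref{app:sharp} discusses sharpness and scope.

\section{Preliminaries on softmax geometry}\label{app:softmax}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $c=p^\top z$ and $P=\{r\in\Delta:r^\top z=c\}$. For $r\in P$ we have $(\Sigma(r)z)_i=r_i(z_i-c)$, which is linear in $r$. Hence $\Sigma(p)z$ is a convex combination of the vectors $\Sigma(r)z$ over the vertices $r$ of $P$. The polytope $P$ is cut from the nonnegative orthant by two equations, so each vertex has at most two nonzero coordinates. If $r=\alpha e_i+(1-\alpha)e_j$ and $g=e_i-e_j$, then $\Sigma(r)=\alpha(1-\alpha)gg^\top$, and $0\le\alpha(1-\alpha)\le1/4$.
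\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:secant}]
Let $L_i=(x_i-y_i)/(\log x_i-\log y_i)>0$, with $L_i=x_i$ if $x_i=y_i$. Put $s=\sum_iL_i$, $p=L/s$ and $w=z-z'$. There is a constant $c$ with $\log x_i-\log y_i=w_i-c$ for all $i$, so $x_i-y_i=sp_i(w_i-c)$. Summing over $i$ gives $c=p^\top w$. Thus $x-y=s\Sigma(p)w$.

To bound $s$, put $a_i=(x_i+y_i)/2$ and $u_i=|x_i-y_i|/(2a_i)\in[0,1)$. Then $L_i=a_iu_i/\artanh u_i$, read as $a_i$ when $u_i=0$. Since $2j+1\le3^j$,
\[
\artanh u=\sum_{j\ge0}\frac{u^{2j+1}}{2j+1}\ge\frac{u}{1-u^2/3}\qquad(0\le u<1).
\]
Using $\sum_ia_i=1$ and Jensen's inequality,
\[
s\le1-\frac13\sum_ia_iu_i^2\le1-\frac13\Bigl(\sum_ia_iu_i\Bigr)^2=1-\frac1{12}\|x-y\|_1^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Lipschitz constant in any norm]\label{lem:anynorm}
For a norm $N$ on $\T$, let $\Lambda_N=\max_{g\in E}\|gg^\top W\|_N$. Then
\begin{equation}\label{eq:strict}
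N\bigl(F_b(x)-F_b(y)\bigr)\le\frac{\beta\Lambda_N}4\Bigl(1-\frac{\|F_b(x)-F_b(y)\|_1^2}{12}\Bigr)N(x-y),
\end{equation}
and $\sup_b\Lip_N(F_b)=\beta\Lambda_N/4$. Always $\Lambda_N\ge\mu$. If $N$ is invariant under permutations of coordinates, then $\Lambda_N\ge\delta$, with equality for the $\ell_1$ norm.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:secant} and~\ref{lem:two} give $F_b(x)-F_b(y)=\frac{s\beta}4\sum_g\theta_g\,gg^\top W(x-y)$, which implies \eqref{eq:strict}. Conversely, every $p\in\Delta^\circ$ is a fixed point of $F_b$ for
\begin{equation}\label{eq:bias}
b=\beta^{-1}\log p-Wp,
\end{equation}
and the derivative there is $\beta\Sigma(p)W$. So $\sup_b\Lip_N(F_b)\ge\beta\|\Sigma(p)W\|_N$. Letting $p$ tend to the midpoint of a maximizing $g$ gives the lower bound $\beta\Lambda_N/4$.

For $f,g\in E$ we have $|g^\top Wf|\,N(g)=N(gg^\top Wf)\le\Lambda_NN(f)$. Multiplying around a closed walk gives $\mu\le\Lambda_N$. If $N$ is permutation invariant, then $N(f)=N(g)$, so $\delta\le\Lambda_N$. Finally, the $\ell_1$ unit ball of $\T$ is the convex hull of the vectors $\pm f/2$, $f\in E$. For this norm $\Lambda_N=\max_{f,g}\|gg^\top Wf/2\|_1=\delta$.
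\end{proof}

\section{The optimal transport norm}\label{app:norm}

\begin{lemma}[Four-point inequality]\label{lem:four}
For every real $n\times n$ matrix $W$ and all $f,g\in E$,
\begin{equation}\label{eq:polar}
|g^\top Wf+f^\top Wg|\le4\ell(W).
\end{equation}
Moreover $\delta(W)\le\Gamma\mu(W)$.
\end{lemma}

\begin{proof}
Put $C_{ij}=(e_i-e_j)^\top W(e_i-e_j)$, so $|C_{ij}|\le\ell$. For $g=e_i-e_j$ and $f=e_k-e_l$, expanding gives
\[
g^\top Wf+f^\top Wg=C_{il}+C_{jk}-C_{ik}-C_{jl},
\]
which proves \eqref{eq:polar}. Choose $f,g$ with $|g^\top Wf|=\delta$. Then $|f^\top Wg|\ge\delta-4\ell\ge\delta-4\mu$. The closed walk $f,g,f$ gives $\mu^2\ge\delta(\delta-4\mu)$, that is, $(\delta-2\mu)^2\le5\mu^2$.
\end{proof}

In particular $\mu>0$ when $\Wt\ne0$.

\begin{lemma}[Open walks]\label{lem:walk}
Every walk of length $k\ge1$ has weight at most $\Gamma\mu(W)^k$.
\end{lemma}

\begin{proof}
Given $g_0,\dots,g_k$, put $P=Wg_{k-1}g_{k-1}^\top W\cdots g_1g_1^\top W$, with $P=W$ if $k=1$. For $f,g\in E$, the number $|g^\top Pf|$ is the $W$-weight of the walk $f,g_1,\dots,g_{k-1},g$. So a closed walk of length $j$ for $P$ expands to a closed walk of length $jk$ for $W$ with the same weight. Hence $\mu(P)\le\mu(W)^k$. Lemma~\ref{lem:four}, applied to $P$, gives $|g_k^\top Pg_0|\le\delta(P)\le\Gamma\mu(W)^k$.
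\end{proof}

Define the cost of $f\in E$ by
\begin{equation}\label{eq:cost}
d_f=\sup\Bigl\{\mu^{-k}\prod_{t=1}^k|g_t^\top Wg_{t-1}|:\ k\ge0,\ g_0=f,\ g_1,\dots,g_k\in E\Bigr\}.
\end{equation}
Deleting a closed subwalk does not decrease the expression, so walks of length less than $|E|$ suffice. The walk of length zero and Lemma~\ref{lem:walk} give $1\le d_f\le\Gamma$. Putting $f$ in front of a walk that starts at $g$ gives
\begin{equation}\label{eq:subeigen}
d_g\,|g^\top Wf|\le\mu\,d_f\qquad(f,g\in E).
\end{equation}
For $v\in\T$ define
\begin{equation}\label{eq:norm}
\|v\|_W=\min\Bigl\{2\sum_{f\in E}d_f|c_f|:\ v=\sum_{f\in E}c_ff\Bigr\}.
\end{equation}
This is a norm, being a quotient of a weighted $\ell_1$ norm. With all costs replaced by $1$ it equals $\|v\|_1$. Hence $\|v\|_1\le\|v\|_W\le\Gamma\|v\|_1$. For an optimal representation of $v$ and any $g\in E$, \eqref{eq:subeigen} yields
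\begin{equation}\label{eq:extremal}
\|gg^\top Wv\|_W\le2d_g\sum_f|c_f|\,|g^\top Wf|\le\mu\|v\|_W .
\end{equation}

\section{Proofs for the exact contraction threshold}\label{app:main}

By \eqref{eq:extremal} and Lemma~\ref{lem:anynorm}, the norm $\|\cdot\|_W$ has factor $q$ and no norm has a smaller one. This proves the first two assertions of Theorem~\ref{thm:main}. Put $c=1/(12\Gamma^2)$. Since $\|\cdot\|_1\ge\|\cdot\|_W/\Gamma$, inequality \eqref{eq:strict} also gives
\begin{equation}\label{eq:gain}
\|F_b(x)-F_b(y)\|_W\le q\bigl(1-c\|F_b(x)-F_b(y)\|_W^2\bigr)\|x-y\|_W .
\end{equation}
Any distance $r=\|x-y\|_W$ in $\Delta$ is at most $2\Gamma$, so $cr^2\le1/3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b) in discrete time]
Let $r_k=\|x^k-y^k\|_W$. Then $r_k\le q^kr_0$, and the norm comparison gives (a). If $q=1$, squaring \eqref{eq:gain} gives
\[
r_k^2\le(1-cr_k^2)^2r_{k-1}^2\le(1-cr_k^2)r_{k-1}^2 .
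\]
As long as $r_k>0$, this says $r_k^{-2}\ge r_{k-1}^{-2}+c$. Hence $r_k\le\Gamma\sqrt{12/k}<15/\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b) in continuous time]
The formula $x(t)=e^{-t}x(0)+\int_0^te^{\tau-t}F_{b(\tau)}(x(\tau))\,d\tau$ shows that trajectories stay in $\Delta$. Put $h=x-y$ and $w=F_{b(t)}(x)-F_{b(t)}(y)$, and let $r=\|h\|_W$ and $\omega=\|w\|_W$. From $h(t+\eta)=(1-\eta)h(t)+\eta w(t)+o(\eta)$, the upper right Dini derivative satisfies $D^+r\le\omega-r$. Since $\omega\le qr$, Gr\"onwall's inequality gives (a).

Let $q=1$. If $\omega\ge r/2$, then \eqref{eq:gain} gives $\omega-r\le-c\omega^2r\le-cr^3/4$. Otherwise $\omega-r\le-r/2\le-cr^3/4$. So $D^+r\le-cr^3/4$ in both cases. Comparison with the scalar equation gives $r(t)\le\sqrt{2/(ct)}=\Gamma\sqrt{24/t}<21/\sqrt t$.
\end{proof}

For a constant bias, a fixed point $x^\star$ exists by Brouwer's theorem. When $q\le1$, taking $y\equiv x^\star$ proves global attraction, and hence uniqueness. Lyapunov stability holds because the $\|\cdot\|_W$-distance to $x^\star$ never increases. The a posteriori bound follows from $\|x^k-x^\star\|_W\le\|x^k-x^{k+1}\|_W+q\|x^k-x^\star\|_W$.

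\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take a cycle attaining $\mu$, of length at most $|E|$, and traverse it twice. This gives a closed walk $g_0,\dots,g_K$ with $K\le n(n-1)$ whose signed weights $a_t=g_t^\top Wg_{t-1}$ satisfy $\prod_ta_t=\mu^K>0$.

Let $p_t$ be the midpoint of $g_t$. Let $\pi_t^\varepsilon\in\R^n$ equal $1$ on the support of $p_t$ and $\varepsilon$ elsewhere. For $\varepsilon>0$ choose $b_t=\beta^{-1}\log\pi_t^\varepsilon-Wp_{t-1}$. Then $F_{b_t}=G_t^\varepsilon$, where
\[
G_t^\varepsilon(x)_i=\frac{\pi^\varepsilon_{t,i}\exp\bigl(\beta(W(x-p_{t-1}))_i\bigr)}{\sum_j\pi^\varepsilon_{t,j}\exp\bigl(\beta(W(x-p_{t-1}))_j\bigr)} .
\]
This formula is smooth in $(\varepsilon,x)$ near every point $(0,x)$ with $x$ in the affine hull of $\Delta$. At $\varepsilon=0$ it reads
\[
G_t^0(x)=p_t+\tfrac12\tanh\bigl(\tfrac\beta2g_t^\top W(x-p_{t-1})\bigr)\,g_t .
\]
So $G_t^0$ sends $p_{t-1}+\frac\xi2g_{t-1}$ to $p_t+\frac12\tanh(\beta a_t\xi/4)\,g_t$.

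Let $G^\varepsilon=G_K^\varepsilon\circ\dots\circ G_1^\varepsilon$. Then $G^0(p_0+\frac\xi2g_0)=p_0+\frac12\varphi(\xi)g_0$. Because $\tanh$ is odd and $\prod_ta_t>0$, the function $\varphi$ is the composition of the maps $\xi\mapsto\tanh(\beta|a_t|\xi/4)$. It is odd, increasing, bounded by $1$ and strictly concave on $[0,\infty)$, and $\varphi'(0)=q^K>1$. It therefore has fixed points $\pm\xi_*$ with $0<\xi_*<1$ and $0<\varphi'(\pm\xi_*)<1$.

The points $x_\pm=p_0\pm\frac12\xi_*g_0$ are fixed by $G^0$. The image of $G^0$ lies in the line $p_0+\R g_0$, so the only nonzero eigenvalue of $DG^0(x_\pm)$ on $\T$ is $\varphi'(\xi_*)$. By the implicit function theorem, for small $\varepsilon>0$ the map $G^\varepsilon$ has a fixed point near each of $x_\pm$. By continuity, the derivative there has spectral radius below $1$. Both points lie in $\Delta^\circ$, since they are values of softmax.

A composition of maps that strictly decrease distances cannot fix two different points. This gives the statement about metrics.
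\end{proof}

\section{Proofs for constant biases}\label{app:constant}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose $x\ne y$ are fixed points of $F_b$. Lemma~\ref{lem:secant} gives $x-y=s\beta\Sigma(p)W(x-y)$ with $p\in\Delta^\circ$ and $0<s<1$. Hence $\beta\lambda_+\ge1/s>1$.

Conversely, suppose $\Sigma(p)Wv=\lambda v$ with $p\in\Delta^\circ$, $v\in\R^n\setminus\{0\}$ and $\beta\lambda>1$. Then $v\in\T$. Put $s=1/(\beta\lambda)<1$ and $w=\beta\bigl(Wv-(p^\top Wv)\one\bigr)$. The eigenvalue equation becomes $v_i=sp_iw_i$. Let $\psi(u)=u/(e^u-1)>0$, with $\psi(0)=1$. For $t\ge0$ define positive vectors by
\[
y_i(t)=sp_i\,\psi(tw_i),\qquad x_i(t)=e^{tw_i}y_i(t).
\]
Then $x(t)-y(t)=tv$, so $x(t)$ and $y(t)$ have the same total mass. This mass is $s<1$ at $t=0$. It tends to infinity, because $x_i(t)\ge tv_i$ and some $v_i$ is positive. Choose $t>0$ at which it equals $1$. We obtain distinct $x,y\in\Delta^\circ$ with
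\[
\log x-\log y=tw\in\beta W(x-y)+\R\one .
\]
Both are fixed points of $F_b$ for $b=\beta^{-1}\log y-Wy$.

Now let $W=W^\top$ and $p\in\Delta^\circ$. The matrix $\Sigma(p)$ is positive definite on $\T$, and it maps $(v_i/p_i)_i$ to $v$ for each $v\in\T$. Its inverse on $\T$ thus has the quadratic form $\sum_iv_i^2/p_i$. Therefore the eigenvalues of $\Sigma(p)W|_\T$ are real, and the largest is
\[
\max_{v\in\T\setminus\{0\}}\frac{v^\top Wv}{\sum_iv_i^2/p_i}.
\]
By Cauchy--Schwarz the denominator is at least $\|v\|_1^2$, and it approaches this value along $p_i\propto|v_i|+\varepsilon$ as $\varepsilon\downarrow0$. Taking the positive part and the supremum over $p$ gives the formula.
\end{proof}

\subsection{Picard stability}

Theorem~\ref{thm:main} and the definitions give $\bcon\le\bpic\le\buni$ and $\bcon\le\bode\le\buni$. Put
\[
R=4\max_{p\in\Delta}\rho(\Sigma(p)W).
\]
If $\beta R>4$, then by continuity $\beta\rho(\Sigma(p)W)>1$ for some $p\in\Delta^\circ$. Under the bias \eqref{eq:bias}, $p$ is a linearly unstable fixed point, so it is not Lyapunov stable. Also, $g^\top Wg/4$ is an eigenvalue of $\Sigma(p)W$ at the midpoint of $g$. Hence
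\begin{equation}\label{eq:R}
\bpic\le4/R,\qquad \ell\le R .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:picard}(a)]
By \eqref{eq:R} and $\mu\le\delta$, it suffices to prove $\delta\le(2+\sqrt{10})R$. Choose $f,g$ attaining $\delta$, and let $V$ be the set of their endpoints, so $|V|\le4$. Let $\Pi_V$ be the orthogonal projection onto the space $\T_V$ of zero-sum vectors supported on $V$. The uniform law $p$ on $V$ has $\Sigma(p)=\Pi_V/|V|$. Thus $U=\Pi_VW|_{\T_V}$ satisfies $\rho(U)\le R$.

Split $U=S+A$ into symmetric and skew parts. With $C$ as in the proof of Lemma~\ref{lem:four}, $S=-\frac12\Pi_VC\Pi_V$ on $\T_V$. The $V\times V$ block of $C$ has at most $12$ nonzero entries, each of size at most $\ell\le R$. So $\|S\|_F^2\le3R^2$.

Since $\dim\T_V\le3$, at most two eigenvalues of $U$ are nonreal, and so $\tr U^2\ge-2R^2$. In these dimensions $\|A\|_F^2=2\|A\|_2^2$. It follows that
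\[
2\|A\|_2^2=\|S\|_F^2-\tr U^2\le5R^2 .
\]
By \eqref{eq:polar}, $|g^\top Sf|\le2R$. Therefore $\delta\le2R+2\|A\|_2\le(2+\sqrt{10})R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:picard}(b) and (c)]
If $\mu=\ell$, then \eqref{eq:R} gives $\bpic\le4/\mu$. If $\Pi W\Pi=uv^\top$, the weight of a closed walk is $\prod_t|g_t^\top u|\,|v^\top g_t|=\prod_t|g_t^\top Wg_t|$, so $\mu=\ell$. If $\Wt$ is symmetric and semidefinite, Cauchy--Schwarz gives $\delta=\ell$. This proves (b).

Suppose $g^\top Wg=\ell_+>0$. Then $\ell_+/4$ is a simple eigenvalue of the rank-one matrix $gg^\top W/4$. A simple real eigenvalue stays real under small real perturbations. Approaching the midpoint of $g$ from $\Delta^\circ$ therefore gives $\lambda_+\ge\ell_+/4$, so $\buni\le4/\ell_+$ by Theorem~\ref{thm:unique}. In the positive semidefinite case $\delta=\ell_+$. In the supermodular case, write each transfer as a sum of consecutive transfers $e_i-e_{i+1}$. This shows that $g^\top Wf$ is largest at $f=g=e_1-e_n$, so again $\delta=\ell_+$. In both cases $\mu=\ell_+$.
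\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:picard}(d)]
For symmetric $W$ the eigenvalues of $\Sigma(p)W$ are real, so $R/4=\max\{\lambda_+(W),\lambda_+(-W)\}$. By \eqref{eq:R}, it remains to prove global asymptotic stability when $\beta R<4$. The fixed point is then unique by Theorem~\ref{thm:unique}, and it is linearly stable.

The function
\[
\mathcal E(x,y)=\sum_ix_i\log x_i+\sum_iy_i\log y_i-\beta x^\top Wy-\beta b^\top(x+y)
\]
is symmetric and bounded on $\Delta\times\Delta$. It satisfies $\mathcal E(x,y)-\mathcal E(F_b(y),y)=\mathrm{KL}(x\,\|\,F_b(y))$. Along an orbit this gives
\[
\mathcal E(x^{k-1},x^k)-\mathcal E(x^k,x^{k+1})=\mathrm{KL}(x^{k-1}\,\|\,x^{k+1}).
\]
By Pinsker's inequality $x^{k+1}-x^{k-1}\to0$. Every limit point $x$ therefore satisfies $F_b(y)=x$, where $y=F_b(x)$. Lemma~\ref{lem:secant} gives $x-y=-s\beta\Sigma(p)W(x-y)$ with $0<s\le1$. Since $\beta R<4$, this forces $x=y$. So the orbit converges to the unique fixed point.

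For hardness, let $A$ be the adjacency matrix of a graph with clique number $\omega\ge2$. The Motzkin--Straus theorem \cite{MS} states that the maximum of $w^\top Aw$ over probability vectors is $1-1/\omega$. Take
\[
W=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}.
\]
For $v=(v',v'')$ and $w=v'-v''$ we have $|v^\top Wv|=|w^\top Aw|\le(1-1/\omega)\|v\|_1^2$. If $w$ is uniform on a maximum clique, then $v=(w,-w)/2$ lies in $\T$, has $\|v\|_1=1$, and gives $v^\top Wv=1-1/\omega$. Hence $\bpic=\buni=\omega/(\omega-1)$, and either number determines $\omega$.
\end{proof}

\section{Proofs for product-simplex systems}\label{app:product}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
Let $h=x-y$. By Lemmas~\ref{lem:secant} and~\ref{lem:two}, block $a$ of $F_b(x)-F_b(y)$ is a convex combination of the vectors $\frac14g_ag_a^\top Mh$, $g_a\in E_a\cup\{0\}$. Taking products of the coefficients shows that $F_b(x)-F_b(y)$ lies in the convex hull of $\{Ah:A\in\mathcal A\}$. Conversely, each $A\in\mathcal A$ is a limit of Jacobians: choose biases blockwise as in \eqref{eq:bias}, with $p^a$ tending to the midpoint of $g_a$, or to a vertex if $g_a=0$. Thus for every norm,
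\[
\sup_b\Lip_N(F_b)=\max_{A\in\mathcal A}\|A\|_N .
\]
The infimum of the right side over all norms is the joint spectral radius of $\mathcal A$ \cite{RS}.

The family contains $\frac14gg^\top M$ for each $g\in E$. Multiplying around a cycle as in Lemma~\ref{lem:anynorm} gives $q_{\rm opt}\ge\mu(M)/4$.

For the upper bound, fix $\lambda>\mu(M)$. Define costs and a norm by \eqref{eq:cost} and \eqref{eq:norm}, with $M$ and $\lambda$ in place of $W$ and $\mu$. The costs are at least $1$. They are finite because closed subwalks can be deleted, and they satisfy $d_g|g^\top Mf|\le\lambda d_f$. For $f\in E$, at most $D$ of the numbers $g_a^\top Mf$ are nonzero. Hence $\|Af\|\le\frac14D\lambda\cdot2d_f$ for each $A\in\mathcal A$. Summing over an optimal representation of $v$ gives $\|Av\|\le\frac14D\lambda\|v\|$. Now let $\lambda\downarrow\mu(M)$. Two-player matrix games have $D\le1$.

If $\mu(M)>4$, repeat the proof of Theorem~\ref{thm:main}(c). Let $p_t$ be the midpoint of $g_t$ in the block containing $g_t$, and the first vertex in every other block. With blockwise normalization,
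\[
G_t^0(x)=p_t+\tfrac12\tanh\bigl(\tfrac12g_t^\top M(x-p_{t-1})\bigr)g_t,
\]
and the rest of that proof applies with $M$ in place of $\beta W$.
\end{proof}

\section{Proofs for Gaussian interactions}\label{app:gauss}

Fix $\varepsilon\in(0,1)$. We write w.h.p.\ for ``with probability tending to one''.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}(a)]
By Theorem~\ref{thm:picard}(c), it suffices to bound $\ell_+$ from below and $\mu$ from above by $(4+o(1))\sqrt{\log n}$.

\emph{Lower bound.} Let $I=\{i:W_{ii}\ge(1-\varepsilon)\sqrt{\log n}\}$. Its size is binomial with mean $n^{1-(1-\varepsilon)^2/2-o(1)}$, so $|I|\ge\sqrt n$ w.h.p. Condition on such a diagonal. The variables $-(W_{ij}+W_{ji})$, for $i<j$ in $I$, are independent $N(0,2)$, and for large $n$ there are at least $n/3$ of them. Their maximum exceeds $2(1-\varepsilon)\sqrt{\log n}$ w.h.p. For the maximizing pair,
\[
\ell_+\ge W_{ii}+W_{jj}-W_{ij}-W_{ji}\ge4(1-\varepsilon)\sqrt{\log n}.
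\]

\emph{Upper bound.} Fix $k\ge1$. For fixed $\nu$, a chi-square variable with $\nu^2$ degrees of freedom exceeds $2(1+\varepsilon)\nu\log n$ with probability $n^{-(1+\varepsilon)\nu+o(1)}$. By a union bound, w.h.p.
\begin{equation}\label{eq:sparse}
\sum_{i,j\in V}W_{ij}^2\le2(1+\varepsilon)|V|\log n\qquad\text{for all }V\text{ with }|V|\le2(k+1).
\end{equation}
Extend an optimal cycle periodically. The weights of its $k$-step windows, taken over one period of starting points, have geometric mean $\mu^k$. So some walk $g_0,\dots,g_k$ has weight at least $\mu^k$.

Let $m_i$ count the $t\in\{0,\dots,k\}$ for which $i$ is an endpoint of $g_t$, and let $V_s=\{i:m_i\ge s\}$. Then $\sum_{s\ge1}|V_s|=\sum_im_i=2(k+1)$. Each $g_t^\top Wg_{t-1}$ is a signed sum of four entries of $W$, and $W_{ij}$ occurs for at most $\min(m_i,m_j)$ values of $t$. The AM--GM inequality, Cauchy--Schwarz and \eqref{eq:sparse} give
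\begin{align*}
k\mu^2\le\sum_{t=1}^k(g_t^\top Wg_{t-1})^2
&\le4\sum_{i,j}\min(m_i,m_j)W_{ij}^2\\
&=4\sum_{s\ge1}\sum_{i,j\in V_s}W_{ij}^2\le16(1+\varepsilon)(k+1)\log n .
\end{align*}
Since $k$ and $\varepsilon$ are arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}(b)]
There are fewer than $n^4$ numbers $g^\top Wf$, each distributed as $N(0,4)$. Hence $\delta\le4(1+\varepsilon)\sqrt{2\log n}$ w.h.p.

For the reverse bound, let $\tau=(1-\varepsilon)\sqrt{2\log n}$ and $\eta=\Pr(N(0,1)\ge\tau)$, so $n\eta\to\infty$. Let $X$ count the quadruples with $i,k\le n/2<j,l$ for which $W_{ik}$, $-W_{il}$, $-W_{jk}$ and $W_{jl}$ are all at least $\tau$. Then $\mathbb EX=\Theta(n^4\eta^4)$. Two distinct quadruples share at most two entries. There are $O(n^6)$ pairs sharing one entry and $O(n^5)$ sharing two. Thus
\[
\frac{\operatorname{Var}X}{(\mathbb EX)^2}=O\Bigl(\frac1{n^4\eta^4}+\frac1{n^2\eta}+\frac1{n^3\eta^2}\Bigr)\to0 .
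\]
So w.h.p.\ $X>0$, and then $\delta\ge4\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}(c)]
Write $N(v)=\|Qv\|_2$ with $Q$ invertible on $\T$, and let $N^*(\xi)=\|Q^{-\top}\xi\|_2$ be the dual norm. Then $\Lambda_N=\max_gN(g)N^*(\Wt^\top g)$. Put
\[
\alpha=\max_{g\in E}N(g),\qquad\alpha'=\max_{g\in E}N^*(\Wt^\top g).
\]
Choose $\xi,h\in\T$ with $N^*(\xi)=N(h)=1$, $\max_g|\xi^\top g|=\alpha$ and $\max_g|g^\top Wh|=\alpha'$. The rank-one matrix $P=Wh\xi^\top$ has $\delta(P)=\alpha\alpha'$. As in the proof of Theorem~\ref{thm:picard}(b),
\[
\mu(P)=\max_g|g^\top Wh|\,|\xi^\top g|\le\Lambda_N .
\]
Lemma~\ref{lem:four} therefore gives $\alpha\alpha'\le\Gamma\Lambda_N$.

Since $\sum_{g\in E}gg^\top=n\Pi$ and $|E|\le n^2/2$, we have $\|Q\|_F^2\le n\alpha^2/2$ and $\|\Wt Q^{-1}\|_F^2\le n\alpha'^2/2$. With $\|\cdot\|_{\rm nuc}$ the nuclear norm,
\[
\frac{\|\Wt\|_F^2}{\|\Wt\|_2}\le\|\Wt\|_{\rm nuc}\le\|\Wt Q^{-1}\|_F\|Q\|_F\le\frac{n\Gamma\Lambda_N}2 .
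\]
In an orthonormal basis of $\T$, $\Wt$ is a standard Gaussian matrix of order $n-1$. So $\|\Wt\|_F^2\sim n^2$ by the law of large numbers, and $\|\Wt\|_2\sim2\sqrt n$ \cite{Geman}, both in probability. Hence $\Lambda_N\ge(1-o(1))\sqrt n/\Gamma$ simultaneously for all $Q$. Since $4\Gamma<17$, Lemma~\ref{lem:anynorm} completes the proof.
\end{proof}

\section{Sharpness and scope}\label{app:sharp}

\paragraph{The prefactor.}
Let $t=\sqrt5-2=1/\Gamma$, so that $1-t^2=4t$. Take $W=uv^\top$ with $u=(1,-1,-t,t)^\top$ and $v=(t,-t,1,-1)^\top$. The product $|(u_i-u_j)(v_i-v_j)|$ equals $4t$ for the pairs $\{1,2\}$ and $\{3,4\}$, and $1-t^2$ for the other four. Hence $\mu=4t$, while $\delta=4$. By Lemma~\ref{lem:anynorm}, the best $\ell_1$ Lipschitz constant valid for all biases is $\beta\delta/4=\Gamma q$. So the discrete bound in Theorem~\ref{thm:main}(a) fails at $k=1$ if $\Gamma$ is replaced by a smaller constant.

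\paragraph{The critical exponent.}
For $n=2$, $W=I$, $b=0$ and $\beta=2$ we have $q=1$. The difference $\xi=x_1-x_2$ obeys $\xi_{k+1}=\tanh\xi_k$, or $\dot\xi=\tanh\xi-\xi$. Since $\tanh\xi=\xi-\xi^3/3+O(\xi^5)$, positive solutions satisfy $\xi_k\sim\sqrt{3/(2k)}$ and $\xi(t)\sim\sqrt{3/(2t)}$.

\paragraph{What is not claimed.}
Like the condition in \cite{Wang}, all our thresholds are uniform in the bias. A particular bias may give stability beyond them. The converse in Theorem~\ref{thm:main}(c) concerns discrete time and in general needs a varying bias. For example, the matrices in the proof of Theorem~\ref{thm:picard}(d) have $\bcon=1$ and $\bpic=\omega/(\omega-1)$. The largest possible ratio $\bpic/\bcon$ thus lies between $2$ and $2+\sqrt{10}$, and we do not determine it. For the flow we prove $\bcon\le\bode\le\buni$, and leave open an exact formula for $\bode$ for general $W$.

\end{document}
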